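# On the Derivatives of the Geometric Conditional Quantile Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng and De Gooijer (2004) proved a Bahadur representation and asymptotic normality for the kernel estimator of a geometric conditional quantile in dimension $d\ge2$. We determine how far this theory extends to derivatives of the estimator in the covariate. We assume a smooth density that is positive at the quantile, a smooth nonnegative kernel of compact support, and nonrandom bandwidths that tend to zero while the local sample size diverges. In a direction along which the quantile has nonzero derivative, the $k$-th derivative at a point is consistent for some bandwidth if and only if $k<d$. For local polynomials of degree $p$, under the corresponding nondegeneracy condition, the threshold is $k<(p+2)d/2$. Both results follow from a limit theorem with independent normal and stable components. In the plane, under enough smoothing, the curvature of the kernel fit has a Cauchy error whose scale depends on neither the kernel nor the bandwidth.

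*AMS subject classification:* 62G20, 62G08, 60F05.

*Key words and phrases:* Derivative estimation; geometric conditional quantile; inconsistency; local polynomial; stable law.

## 1 Introduction

A fitted regression curve is often read for its slope and curvature as well as its height. For linear kernel smoothers this is justified: given enough smoothness and a large enough bandwidth, derivatives of the fit estimate those of the regression function (Gasser and Müller, 1984). We ask whether the same is true of geometric conditional quantiles.

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)\in\mathbb R^s\times\mathbb R^d$, where $d\ge2$. For $\|u\|<1$ put $\Phi(u,y)=\|y\|+\langle u,y\rangle$. The conditional version of Chaudhuri's (1996) geometric quantile is
$$Q(u|x)=\arg\min_{\theta\in\mathbb R^d}\mathbb E\{\Phi(u,Y-\theta)-\Phi(u,Y)\mid X=x\}.$$
Given a kernel $K$, a bandwidth $h=h_n$ and an integer $p\ge0$, minimize
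$$\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big)\{\Phi(u,Y_i-\theta(X_i))-\Phi(u,Y_i)\}\tag{1.1}$$
over $\mathbb R^d$-valued polynomials $\theta(\cdot)$ of degree at most $p$. Let $\hat Q_n(u|x)$ be the value of the minimizer at $x$. Up to a reflection of $K$, the case $p=0$ is the estimator of Cheng and De Gooijer (2004).

Those authors obtained a linear representation and a normal limit for $\hat Q_n(u|x)$, and Chowdhury and Chaudhuri (2019) developed the theory for functional data. These results concern values of the estimator. For a scalar response, Härdle and Gasser (1985) treated derivative estimation by robust kernel smoothers, and Welsh (1996) estimated derivatives by robust local polynomial fitting. Closest to our calculations are Bose and Chaudhuri (1993), on estimating the dispersion matrix of the spatial median, and Arcones (1998), on its exact Bahadur remainder in the plane. Konen (2022) recovers a distribution from its geometric rank function by an operator of order $d$, which already suggests a special role for that order. We know of no earlier consistency threshold or stable limit for derivatives of (1.1).

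In this paper we find both, for all $d\ge2$, $s$ and $p$. The obstruction comes from the few responses nearest to the fit. Their contribution resembles the field of randomly placed charges, whose stable law goes back to Holtsmark; see Chandrasekhar (1943). Here the field is evaluated at an estimated point and enters through an implicit equation. Widening the window reduces the weight of the nearest responses, but it also brings them closer to the fit. For $p=0$ and derivatives of order $d$ these two effects cancel exactly.

Section 2 states the conditions and main results. Section 3 works out the planar case, Section 4 applies the method to quantile contours, and Section 5 is a summary. The proofs are in the Appendix. Throughout, $f(x,y)$, $g(x)$ and $f(y|x)$ are the joint, marginal and conditional densities, and
$$N=nh^s,\qquad U(y)=\frac{y}{\|y\|},\qquad \psi(y)=U(y)-u,\qquad P(y)=\frac{I_d-U(y)U(y)^T}{\|y\|},$$
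with $U(0)=0$. We write $\nabla^kU(y)[v^k]$ for the $k$-th derivative of $U$ along $v$, and $\partial_e$ for the derivative along a unit vector $e\in\mathbb R^s$. Consistency means convergence in probability.

## 2 Main Result

Fix $x$, $u$, $e$ and $p$. We use the following conditions.

CONDITION 1. *For some neighborhood $V$ of $x$, $f$ is $C^\infty$ on $V\times\mathbb R^d$, and $\int\sup_{x'\in V}|\partial_x^\alpha f(x',y)|\,dy<\infty$ for every multi-index $\alpha$. Also, $g(x)>0$ and $f(x,Q(u|x))>0$.*

CONDITION 2. *$K$ is a $C^\infty$ probability density with compact support.*

CONDITION 3. *The bandwidth is nonrandom, $h\to0$ and $N\to\infty$.*

CONDITION 4. *Some partial derivative of order $p$ of $\partial_eQ(u|\cdot)$ is nonzero at $x$.*

Condition 1 makes $Q(u|\cdot)$ smooth near $x$. For $p=0$, Condition 4 only says that $\partial_eQ(u|x)\ne0$. Condition 2 replaces the third condition of Cheng and De Gooijer, which makes the kernel jump at the edge of its support and is therefore unsuited to differentiation.

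Let $Q_h(u|x)$ be defined like $\hat Q_n(u|x)$, with (1.1) replaced by its expectation. Abbreviate $Q=Q(u|x)$ and $g=g(x)$, and put
$$D_1=\mathbb E[P(Y-Q)\mid X=x],\qquad \Sigma=\mathbb E[\psi(Q-Y)\psi(Q-Y)^T\mid X=x].$$
Both matrices are positive definite, since $Y$ has a conditional density and $d\ge2$.

Let the column vector $\varphi(z)$ list an $L^2(K)$-orthonormal basis of the real polynomials of degree at most $p$. The usual equivalent kernel is $K^*(z)=K(z)\varphi(z)^T\varphi(0)$, and $\int K^*=1$. Let $W(z)$ be the term of degree $p+1$ in the Taylor expansion of $Q(u|x+z)$. Subtract from $W$ its $L^2(K)$ projection on the polynomials of degree at most $p$, call the result $W^\perp$, and put $v(z)=\partial_eW^\perp(z)$. For $p=0$ we have $K^*=K$ and $v\equiv\partial_eQ(u|x)$.

The first limiting variable is
$$G\sim\mathcal N\Big(0,\ g^{-1}\int(\partial_e^kK^*)^2\,dz\ D_1^{-1}\Sigma D_1^{-1}\Big).$$
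For the second, let $\{(z_i,\xi_i)\}$ be a Poisson process on $\mathbb R^s\times\mathbb R^d$ of constant intensity $f(x,Q)$. Fix a smooth radial function $\chi$ with $\chi(\xi)=1$ for $\|\xi\|\le1$ and $\chi(\xi)=0$ for $\|\xi\|\ge2$, and write $\chi_R=\chi(\cdot/R)$. For $k>d/2$ define
$$T(v)=\lim_{R\to\infty}\sum_iK^*(z_i)\nabla^k(\chi_RU)(\xi_i)[v(z_i)^k],\qquad S=-(gD_1)^{-1}T(v).\tag{2.1}$$
The limit exists in probability and is strictly stable with index $d/k$; see Lemma A.2. The two rates are
$$a_n=N^{-1/2}h^{-k},\qquad b_n=N^{k/d-1}h^{pk}.$$

**Theorem 2.1.** *Assume Conditions 1 to 3 and let $k\ge1$. With probability tending to one, $\hat Q_n(u|\cdot)$ is unique and $C^\infty$ in a random neighborhood of $x$. Moreover, $\partial_e^kQ_h(u|x)-\partial_e^kQ(u|x)=O(h^{p+1})$, and*
$$\partial_e^k\hat Q_n(u|x)-\partial_e^kQ_h(u|x)=\begin{cases}a_nG_n,&k<d/2,\\ a_nG_n+O_p\big(\sqrt{\log N/N}\big),&k=d/2,\\ a_nG_n+b_nS_n,&k>d/2,\end{cases}$$
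*where $G_n\xrightarrow{\mathcal D}G$. In the last case $(G_n,S_n)\xrightarrow{\mathcal D}(G,S)$, with $G$ and $S$ independent.*

Up to $o_p(1)$, the variable $G_n$ is a linear statistic with bounded scores; see (A.6). It is the counterpart of the leading term in the Bahadur representation. The additional term $b_nS_n$ yields the following sharp threshold.

**Corollary 2.2.** *Assume Conditions 1 to 4.*

*i) $\partial_e^k\hat Q_n(u|x)$ is consistent for $\partial_e^kQ(u|x)$ if and only if $Nh^{2k}\to\infty$ and $N^{k/d-1}h^{pk}\to0$.*

*ii) Such a bandwidth sequence exists if and only if*
$$k<(p+2)d/2.$$

*iii) If $k\ge(p+2)d/2$, then for every bandwidth sequence satisfying Condition 3,*
$$\lim_{c\downarrow0}\limsup_{n\to\infty}\mathbb P\Big(\|\partial_e^k\hat Q_n(u|x)-\partial_e^kQ(u|x)\|\le c\,N^{\frac{2k-(p+2)d}{2d(p+1)}}\Big)=0.$$

Thus the kernel estimator has exactly $d-1$ derivatives that can be made consistent. At the next order its error has a universal limit.

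**Corollary 2.3.** *Assume Conditions 1 to 4, with $p=0$, $k=d$ and $nh^{s+2d}\to\infty$. Then*
$$\partial_e^d\hat Q_n(u|x)-\partial_e^dQ(u|x)\xrightarrow{\mathcal D}S,$$
*where $S$ is nondegenerate and strictly $1$-stable. Its law depends on the model only through $D_1$, $v=\partial_eQ(u|x)$ and $f(Q|x)$, and does not depend on $K$ or $h$. For $d=2$,*
$$\mathbb Ee^{i\mu^TS}=\exp\Big\{-\frac\pi4f(Q|x)\int_{\|\zeta\|=1}\big|\mu^TD_1^{-1}\nabla^2U(\zeta)[v^2]\big|\,d\zeta\Big\},\tag{2.2}$$
*where $d\zeta$ is arc length.*

Normality can fail before consistency does. Under Conditions 1 to 4, take $p=0$, $k>d/2$ and $N\sim n^\gamma$ with $0<\gamma<1$. Comparing $a_n$ and $b_n$ shows that the centered and rescaled derivative has a normal limit when
$$\gamma<\frac{2dk}{2dk+s(2k-d)}.$$
The limit is $G+S$ at equality and $S$ above it.

## 3 An Example

### 3.1 Design

Take $d=2$, $s=1$ and $p=0$, the dimensions and degree used in the numerical work of Cheng and De Gooijer. Suppose that Conditions 1 to 4 hold at every point of a compact interval $I$. Let $\kappa(x)$ and $\hat\kappa_n(x)$ be the signed curvatures of the plane curves $Q(u|\cdot)$ and $\hat Q_n(u|\cdot)$, with $\hat\kappa_n=0$ where it is undefined. With $\tau$ and $\nu$ the unit tangent and normal of the true curve at $x$, put
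$$c(x)=\frac\pi4f(Q|x)\int_{\|\zeta\|=1}\big|\nu^TD_1^{-1}\nabla^2U(\zeta)[\tau^2]\big|\,d\zeta>0.\tag{3.1}$$

### 3.2 Results

**Corollary 3.1.** *In this setting, let $nh^5\to\infty$. Then $\hat\kappa_n(x)\xrightarrow{\mathcal D}\kappa(x)+c(x)\mathcal C$ for each $x\in I$, where $\mathcal C$ is standard Cauchy. Furthermore, in probability,*
$$\operatorname{Leb}\{x\in I:\hat\kappa_n(x)<0\}\to\int_I\Big(\frac12-\frac1\pi\arctan\frac{\kappa(x)}{c(x)}\Big)dx.$$

For a concrete case let $Y=m(X)+\sigma\varepsilon$, where $X$ and $\varepsilon\in\mathbb R^2$ are independent and standard normal, $m$ is smooth and $m'\ne0$. For $u=0$ we have $Q=m(x)$, $f(Q|x)=(2\pi\sigma^2)^{-1}$ and $D_1=\sigma^{-1}\sqrt{\pi/8}\,I_2$. At $\zeta=\tau\cos\vartheta+\nu\sin\vartheta$,
$$\nu^T\nabla^2U(\zeta)[\tau^2]=\sin\vartheta\,(3\cos^2\vartheta-1),$$
whose absolute value has integral $16/(3\sqrt3)$. Hence
$$\hat\kappa_n(x)-\kappa(x)\xrightarrow{\mathcal D}\sqrt{\frac{32}{27\pi}}\;\frac{\mathcal C}{\sigma}.$$
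If $m$ traces a circle of radius $5\sigma$, then in the limit the fitted curve bends the wrong way on about 40% of $I$.

## 4 Application

Cheng and De Gooijer suggest the departure of sample contours from circles as a diagnostic. The same Cauchy term shows that one kind of departure, loss of convexity, occurs even when the true contours are circles.

**Corollary 4.1.** *Let $d=2$, $p=0$ and $0<r<1$. Assume Conditions 1 to 3 for every $u$ with $\|u\|=r$. Then the probability that $\{\hat Q_n(u|x):\|u\|\le r\}$ is convex tends to zero.*

## 5 Summary

Under Conditions 1 to 4, the $k$-th derivative of the local polynomial geometric quantile fit can be made consistent exactly when $k<(p+2)d/2$. For the kernel estimator this means $k<d$, so in the plane its slope can be estimated by differentiation but its second derivative cannot. These lower bounds concern the estimators (1.1) and are not minimax bounds. Indeed, Theorem 2.1 shows that any given derivative can be recovered by raising $p$.

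## Appendix A: Proofs of the Main Results

### A.1 Some lemmas

We use two known results.

**Fact A.1.** *i) (Barbour and Hall, 1984.) The total variation distance between the binomial$(n,q)$ and Poisson$(nq)$ laws is at most $q$.*

*ii) (Hjort and Pollard, 1993.) Let $C_n$ be convex random functions on a Euclidean space. Suppose that for each $\delta$,*
$$C_n(\delta)=\langle V_n,\delta\rangle+\tfrac12\langle\delta,A\delta\rangle+o_p(1),$$
*where $A$ is positive definite and $V_n=O_p(1)$. Then the minimizers of $C_n$ equal $-A^{-1}V_n+o_p(1)$.*

Let $B$ be a closed ball whose interior contains the support of $K$, and put $Z_i=(X_i-x)/h$. Near $x$, the estimator uses only observations with $Z_i\in B$, an event of probability $O(h^s)$. By Fact A.1 i), at a cost of $o(1)$ in total variation, we may assume that these $(Z_i,Y_i)$ form a Poisson process on $B\times\mathbb R^d$ with intensity $Nf(x+hz,y)$. We do so from now on.

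Write the fitted polynomial as $\beta\varphi(z)$, where $\beta$ is a matrix with $d$ rows. For small $|t|$, the gradient of (1.1) at the covariate value $x+hte$, divided by $N$, is
$$F_n(t,\beta)=\frac1N\sum_iK(Z_i-te)\,\psi(\beta\varphi(Z_i)-Y_i)\,\varphi(Z_i)^T.$$
With $H(x',\theta)=\int\psi(\theta-y)f(x',y)\,dy$, its mean is
$$\bar F_h(t,\beta)=\int K(z-te)H(x+hz,\beta\varphi(z))\varphi(z)^Tdz.$$
Put $E_n=F_n-\bar F_h$ and $\Gamma(t)=\int K(z-te)\varphi(z)\varphi(z)^Tdz$, so that $\Gamma(0)$ is the identity. Let $\hat\beta(t)$ and $\beta_h(t)$ be the sample and population minimizers. We omit the argument when $t=0$. Then
$$\hat Q_n(u|x+hte)=\hat\beta(t)\varphi(te),\qquad Q_h(u|x+hte)=\beta_h(t)\varphi(te).\tag{A.1}$$

We begin with the limiting variable.

**Lemma A.2.** *For $k>d/2$, the limit (2.1) exists in probability and is strictly $d/k$-stable. If the polynomial $v$ is not identically zero, then $\mu^TT(v)$ has a density for each $\mu\ne0$.*

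*Proof.* For $1\le R<R'$, the function $(\chi_{R'}-\chi_R)U$ is smooth and compactly supported. Its $k$-th derivatives therefore integrate to zero, and they are bounded by $C\|\xi\|^{-k}\mathbb I(\|\xi\|\ge R)$. The corresponding increment of the sum in (2.1) has mean zero and variance $O(R^{d-2k})$. This proves convergence.

Multiplying the intensity by an integer $j$ produces the sum of $j$ independent copies of $T(v)$. It also amounts to replacing each $\xi_i$ by $j^{-1/d}\xi_i$, which multiplies $T(v)$ by $j^{k/d}$. This proves strict stability.

Next, for nonzero vectors $\mu$ and $w$, the function $\mu^T\nabla^kU[w^k]$ does not vanish identically. Otherwise $\mu^TU$ would be a bounded polynomial, hence a constant, on every line parallel to $w$ that misses the origin. Its limits at the two ends of the line are opposite, so the constant would be zero. As $d\ge2$, this would force $\mu=0$.

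The points with $\|\xi_i\|<1$ therefore make a nonconstant contribution to $\mu^TT(v)$, independent of the other points. So $\mu^TT(v)$ is a nondegenerate stable variable and has a density. □

The remaining lemmas assume Conditions 1 to 3. Let $\beta_0$ represent the constant polynomial $Q$, and put $\omega=h^{p+1}$.

**Lemma A.3.** *The function $\bar F_h(t,\beta)$ is smooth in $(h,t,\beta)$ near $(0,0,\beta_0)$, and $\partial_\beta\bar F_0(t,\beta_0)[\delta]=gD_1\delta\,\Gamma(t)$. Further, $\beta_h\to\beta_0$,*
$$\beta_h^{(j)}(0)=O(\omega)\quad(j\ge1),\qquad \omega^{-1}\beta_h'(0)\varphi\to v,$$
*and each derivative of $Q_h(u|\cdot)-Q(u|\cdot)$ at $x$ is $O(\omega)$. Under Condition 4, $v\not\equiv0$.*

*Proof.* Split $\psi=\chi U+(\psi-\chi U)$ in the definition of $H$. In the first convolution put the $\theta$-derivatives on $f$. In the second put them on $\psi-\chi U$, all of whose derivatives are bounded. Condition 1 then shows that $H$ is smooth. Since $P$ is the weak derivative of $U$ for $d\ge2$, we have $\partial_\theta H(x,Q)=gD_1$. This gives the claims about $\bar F_h$. The implicit function theorem also shows that $Q(u|\cdot)$ is smooth near $x$.

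We may thus write $H(x',\theta)=J(x',\theta)\{\theta-Q(u|x')\}$, with $J$ smooth and $J(x,Q)=gD_1$. Taylor's formula gives
$$Q(u|x+hz)=\tilde\beta_h\varphi(z)+\omega W_h(z),$$
where $\tilde\beta_h\varphi$ is the Taylor polynomial of degree $p$, $W_h(z)$ is smooth in $(h,z)$, and $W_0=W$. On substituting $\beta=\tilde\beta_h+\omega c$ and dividing by $\omega$, the equation $\bar F_h=0$ becomes
$$\int K(z-te)J(x+hz,\beta\varphi(z))\{c\varphi(z)-W_h(z)\}\varphi(z)^Tdz=0.$$
This equation is smooth through $h=0$, where its derivative in $c$ is the invertible map $c\mapsto gD_1c\,\Gamma(t)$. It has a solution $c(h,t)$ that is smooth in $h$, $t$ and the base point $x$. By convexity, $\beta_h(t)=\tilde\beta_h+\omega c(h,t)$ is the unique minimizer. In particular $Q_h-Q=\omega c(h,0)\varphi(0)$, and all the $O(\omega)$ bounds follow.

Finally, $c(0,t)\varphi$ is the projection of $W$ on the polynomials of degree at most $p$ in $L^2(K(\cdot-te))$. This projection equals $W(z)-W^\perp(z-te)$, because that polynomial has degree at most $p$ and leaves an orthogonal residual. Its $t$-derivative at zero is $v$. The part of $v$ of degree $p$ is $\partial_eW$, which is nonzero under Condition 4. □

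For a continuous function $w$ on $B$, let $\mathbb G_n(w)$ denote
$$N^{-1/2}\sum_iw(Z_i)\psi(\beta_h\varphi(Z_i)-Y_i)$$
minus its mean. Any finite family of these vectors is asymptotically normal, with limiting covariances $g\Sigma\int ww'$. Indeed, the covariances converge and the higher cumulants are $O(N^{-1/2})$.

Put $\rho=N^{-1/d}$ and $\hat\xi_i=\{\hat\beta\varphi(Z_i)-Y_i\}/\rho$. The next lemma shows that estimating $\beta$ does not change the limiting pattern of the smallest residuals.

**Lemma A.4.** *We have*
$$gD_1(\hat\beta-\beta_h)=-E_n(0,\beta_h)+o_p(N^{-1/2})=O_p(N^{-1/2}).\tag{A.2}$$
*The point process $\{(Z_i,\hat\xi_i)\}$ converges in distribution, in the vague topology, to a Poisson process on $B\times\mathbb R^d$ of intensity $f(x,Q)$. The convergence is joint with any finite family of the $\mathbb G_n(w)$, and the Poisson limit is independent of their limit.*

*Proof.* Let $C_n(\delta)$ be the increment of (1.1) from $\beta_h$ to $\beta_h+N^{-1/2}\delta$. By Lemma A.3, the mean of
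$$C_n(\delta)-\langle N^{1/2}E_n(0,\beta_h),\delta\rangle$$
tends to $\frac12\langle\delta,gD_1\delta\rangle$. Since $\|U(y+y')-U(y)\|\le2\min(1,\|y'\|/\|y\|)$, its variance is at most
$$C\int_B\int\min\{1,N^{-1}\|\beta_h\varphi(z)-y\|^{-2}\}f(x+hz,y)\,dy\,dz\to0.$$
Fact A.1 ii) gives (A.2).

Put $\xi_{n,i}=\{\beta_h\varphi(Z_i)-Y_i\}/\rho$. The points $(Z_i,\xi_{n,i})$ form a Poisson process of intensity $f(x+hz,\beta_h\varphi(z)-\rho\xi)$, which tends locally uniformly to $f(x,Q)$. For fixed $R$, deleting the points with $\|\xi_{n,i}\|\le R$ changes each $\mathbb G_n(w)$ by $O_p(N^{-1/2})$ and makes it independent of those points. So the stated convergence and independence hold with $\xi_{n,i}$ in place of $\hat\xi_i$.

Now $\hat\xi_i=\xi_{n,i}+\hat\eta\varphi(Z_i)$, where $\hat\eta=(\hat\beta-\beta_h)/\rho$. Include the components of $K\varphi$ among the functions $w$. By (A.2), $\hat\eta$ converges jointly with the other variables to a function $\eta$ of the Gaussian limit; for $d\ge3$ it is zero. The map $(z,\xi)\mapsto(z,\xi+\eta\varphi(z))$ acts on point configurations continuously, jointly with $\eta$, and preserves Lebesgue measure. Conditionally on the Gaussian limit, the image of the Poisson limit is therefore Poisson with the same intensity. □

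In particular, with probability tending to one no $\hat\xi_i$ is zero, so that $F_n$ is smooth near $(0,\hat\beta)$. For $m\ge1$ define
$$\epsilon_m=\begin{cases}N^{-1/2},&m<d/2,\\ (\log N/N)^{1/2},&m=d/2,\\ N^{m/d-1},&m>d/2.\end{cases}$$

**Lemma A.5.** *Let $l\ge0$ and $m\ge1$.*

*i) $\partial_t^l\partial_\beta^mE_n(0,\hat\beta)=O_p(\epsilon_m)$.*

*ii) $\partial_t^lE_n(0,\hat\beta)=\partial_t^lE_n(0,\beta_h)+o_p(N^{-1/2})$.*

*iii) If $k>d/2$ and $\eta_n\to\eta$ are nonrandom matrices, then*
$$\epsilon_k^{-1}\partial_\beta^kE_n(0,\hat\beta)[\eta_n^k]\,\varphi(0)\xrightarrow{\mathcal D}T(\eta\varphi).$$
*This holds jointly with any finite family of the $\mathbb G_n(w)$, and $T(\eta\varphi)$ is independent of their limit.*

*Proof.* Fix $R\ge1$ and take $n$ so large that $R\rho\le1$. Split $\psi=\psi^0+\psi^1$ with $\psi^0=\chi_{R\rho}U$. Accordingly write $E_n=F_n^0-\bar F_h^0+E_n^1$. We treat the three parts in turn.

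First, $\nabla^m\psi^0(\rho\xi)=\rho^{-m}\nabla^m(\chi_RU)(\xi)$. Hence $N^{1-m/d}\partial_t^l\partial_\beta^mF_n^0(0,\hat\beta)$ is the sum, over the points $(Z_i,\hat\xi_i)$, of a fixed function with compact support that is continuous off $\{\xi=0\}$. It converges in distribution by Lemma A.4 and the continuous mapping theorem. For $m=0$ the same argument gives $\partial_t^lF_n^0=O_p(N^{-1})$ at both $\hat\beta$ and $\beta_h$.

Second, in $\bar F_h^0$ we can put every $\beta$-derivative on $f$. As $\int\|\psi^0\|\le CR^d/N$, each derivative of $\bar F_h^0$ is $O(R^d/N)$, uniformly near $(0,\beta_0)$.

Third, $\psi^1$ is smooth, and for $m\ge1$ and $j\ge0$,
$$\rho^j\|\nabla^{m+j}\psi^1(y)\|\le C\|y\|^{-m}\,\mathbb I(\|y\|\ge R\rho),$$
with $C$ independent of $R$ and $n$. Consider $\mathcal E(\eta')=\partial_t^l\partial_\beta^mE_n^1(0,\beta_h+\rho\eta')$ on a ball $\|\eta'\|\le A$. This function and each of its derivatives are centered Poisson sums, with second moment at most a constant times
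$$N^{-1}\Big(1+\int_{R\rho}^1r^{d-1-2m}dr\Big).$$
Sobolev's inequality on the ball bounds $\sup\|\mathcal E\|^2$ by the integrated squares of finitely many of these derivatives. Therefore
$$\mathbb E\sup_{\|\eta'\|\le A}\|\mathcal E(\eta')\|^2\le\begin{cases}C_A\epsilon_m^2,&m\le d/2,\\ C_AR^{d-2m}\epsilon_m^2,&m>d/2.\end{cases}\tag{A.3}$$

Since $\hat\eta=O_p(1)$, taking $R=1$ proves i). For ii), the mean value theorem and (A.3) bound the increment of $\partial_t^lE_n^1$ by $O_p(\epsilon_1)\|\hat\beta-\beta_h\|=o_p(N^{-1/2})$. The other two parts are $O_p(N^{-1})$.

For iii), the contribution of $F_n^0$ converges, jointly with the $\mathbb G_n(w)$, to the sum in (2.1) at level $R$. The contribution of $\bar F_h^0$ vanishes. By (A.3), that of $E_n^1$ tends to zero in probability when first $n\to\infty$ and then $R\to\infty$. Lemma A.2 completes the proof. □

### A.2 Proof of Theorem 2.1

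*Proof.* With probability tending to one, the criterion is smooth near $\hat\beta$ and $F_n(0,\hat\beta)=0$. By Lemmas A.3 and A.5, $\partial_\beta F_n(0,\hat\beta)$ converges in probability to the positive definite map $\delta\mapsto gD_1\delta$. The implicit function theorem gives a smooth family of critical points for covariate values near $x$. By convexity they are the unique minimizers. The bias bound is in Lemma A.3.

For the expansion, put
$$L=(N^{1/2}\epsilon_k)^{1/k},\qquad M=\max(1,L\omega),\qquad r_j=N^{-1/2}M^j.$$
Then $1\le L=o(N^{1/2})$, and
$$\epsilon_m=O(N^{-1/2}L^m)\quad(1\le m\le k),\qquad \epsilon_m\omega^m=o(r_m)\quad(1\le m<k).\tag{A.4}$$
For $m=k$ this is the definition of $L$. For $m<d/2$ it follows from $L\ge1$ and $\omega\to0$. For $d/2\le m<k$ it follows from $N^{-1/2}L^m=N^{m/d-1}N^{(1-m/k)/2}$.

Let $\delta(t)=\hat\beta(t)-\beta_h(t)$, $\delta_j=\delta^{(j)}(0)$, and
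$$T_n=\partial_\beta^kE_n(0,\hat\beta)[\beta_h'(0)^k]=O_p(\epsilon_k\omega^k)=O_p(r_k).$$
We show by induction on $j=0,\ldots,k$ that $\delta_j=O_p(r_j)$ and
$$gD_1(\delta\Gamma)^{(j)}(0)=-\partial_t^jE_n(0,\beta_h)-\mathbb I(j=k)\,T_n+o_p(r_j).\tag{A.5}$$
The case $j=0$ is (A.2). For $j\ge1$, differentiate $j$ times, at $t=0$, the identity
$$\{\bar F_h(t,\hat\beta(t))-\bar F_h(t,\beta_h(t))\}+E_n(t,\hat\beta(t))=0.$$
By the chain rule, the $j$-th derivative of a function $\Psi(t,\hat\beta(t))$ is a fixed linear combination of terms
$$\partial_t^l\partial_\beta^m\Psi\,[\hat\beta^{(j_1)},\ldots,\hat\beta^{(j_m)}],\qquad l+j_1+\cdots+j_m=j,\quad j_i\ge1.$$
Expand each argument as $\beta_h^{(j_i)}+\delta_{j_i}$. In each resulting term let $q$ be the number of arguments of the form $\delta_{j_i}$. The other $m-q$ arguments are $O(\omega)$. Note that $\delta_j$ occurs only when $l=0$ and $m=q=1$, so the induction hypothesis covers all other terms.

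For the expression in braces, Lemma A.3 and (A.2) give the following.

* Terms with $q=0$ are paired with those from $\bar F_h(t,\beta_h(t))$. The difference is $gD_1\delta_0\Gamma^{(j)}(0)+o_p(N^{-1/2})$ for $m=0$, and $O_p(N^{-1/2}\omega)$ for $m\ge1$.
* Terms with $m=q=1$ contribute $\binom jl gD_1\delta_{j-l}\Gamma^{(l)}(0)+o_p(1)\|\delta_{j-l}\|$, for $0\le l<j$.
* Terms with $m\ge2$ and $q\ge1$ are $O_p(\omega^{m-q}N^{-q/2}M^j)=o_p(r_j)$.

Their total is $gD_1(\delta\Gamma)^{(j)}(0)+o_p(r_j)+o_p(1)\|\delta_j\|$.

For $E_n$, Lemma A.5 and (A.4) give the following.

* The term with $m=0$ is $\partial_t^jE_n(0,\beta_h)+o_p(N^{-1/2})$.
* Terms with $m\ge1$ and $q=0$ are $O_p(\epsilon_m\omega^m)$. This is $o_p(r_j)$ unless $m=j=k$, in which case the term is $T_n$.
* The term containing $\delta_j$ is $O_p(\epsilon_1)\|\delta_j\|=o_p(1)\|\delta_j\|$.
* In any other term with $q\ge1$, the orders of the $\delta$-arguments add up to at most $j-(m-q)$. The term is therefore
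$$O_p\big(N^{-1/2}L^m\omega^{m-q}N^{-q/2}M^{j-m+q}\big)=O_p\big(r_j(LN^{-1/2})^q\big)=o_p(r_j).$$

We obtain (A.5) with an additional error $o_p(1)\|\delta_j\|$. Since $(\delta\Gamma)^{(j)}(0)=\delta_j+O_p(r_j)$ and $\partial_t^jE_n(0,\beta_h)=O_p(N^{-1/2})$, it follows that $\delta_j=O_p(r_j)$. The additional error is then $o_p(r_j)$, which completes the induction.

By (A.1), $h^k\partial_e^k(\hat Q_n-Q_h)(u|x)$ is the $k$-th derivative at zero of $(\delta\Gamma)(t)\,\Gamma(t)^{-1}\varphi(te)$. The space of polynomials of degree at most $p$ is translation invariant, so its reproducing kernel satisfies
$$K(z-te)\varphi(z)^T\Gamma(t)^{-1}\varphi(te)=K^*(z-te).$$
Leibniz's rule and (A.5) now yield
$$gD_1h^k\,\partial_e^k(\hat Q_n-Q_h)(u|x)=(-1)^{k+1}N^{-1/2}\mathbb G_n(\partial_e^kK^*)-T_n\varphi(0)+o_p(r_k).\tag{A.6}$$

Divide by $h^k$ and note that $h^{-k}r_k=\max(a_n,\epsilon_kh^{pk})$. If $k<d/2$, then $\epsilon_kh^{pk}=o(a_n)$. If $k=d/2$, then $\epsilon_kh^{pk}\le(\log N/N)^{1/2}$. These give the first two cases.

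If $k>d/2$, then $\epsilon_kh^{pk}=b_n$. Apply Lemma A.5 iii) with $\eta_n=\beta_h'(0)/\omega$, for which $\eta_n\varphi\to v$. The remainder $(a_n+b_n)o_p(1)$ is absorbed into $G_n$ and $S_n$. □

### A.3 Proofs of the corollaries

*Proof of Corollary 2.2.* Sufficiency in i) is immediate from Theorem 2.1. For necessity, note that $K^*$ is nonzero and compactly supported, so $\partial_e^kK^*\not\equiv0$ and $G$ has a density.

If $k\le d/2$, then $b_n\to0$ automatically. Along any subsequence on which $a_n$ is bounded away from zero, the estimation error divided by $a_n$ converges to $G$, so consistency fails.

If $k>d/2$, every subsequential limit of $(a_nG_n+b_nS_n)/(a_n+b_n)$ has the form $\lambda G+(1-\lambda)S$ with $0\le\lambda\le1$. By independence and Lemmas A.2 and A.3, none of these limits has an atom. Hence
$$\lim_{c\downarrow0}\limsup_{n\to\infty}\mathbb P\{\|a_nG_n+b_nS_n\|\le c(a_n+b_n)\}=0.\tag{A.7}$$
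As the bias tends to zero, i) follows.

Next, $a_n^pb_n=N^{k/d-1-p/2}$, so
$$a_n+b_n\ge N^{(k/d-1-p/2)/(p+1)}.$$
Together with (A.7) and the bias bound, this proves iii) and the necessity in ii).

Finally, if $k<(p+2)d/2$, take $h=n^{-1/(s+c)}$ with $c$ slightly larger than $2k$. Then $N=h^{-c}$, $a_n=h^{c/2-k}\to0$ and $b_n=h^{pk-c(k/d-1)}\to0$. □

*Proof of Corollary 2.3.* Here $a_n\to0$ and $b_n=1$, which gives the convergence. Nondegeneracy and stability follow from Lemma A.2. Put
$$\Lambda_R(\mu)=\int\big(\exp\{-i\mu^TD_1^{-1}\nabla^d(\chi_RU)(\xi)[v^d]\}-1\big)d\xi.$$
By the argument of Lemma A.2, these characteristic exponents have a limit $\Lambda(\mu)$ as $R\to\infty$. For each $z$ with $K(z)>0$, substitute $\xi=(K(z)/g)^{1/d}\xi'$. The characteristic exponent of the level $R$ approximation to $S$ becomes
$$f(Q|x)\int K(z)\,\Lambda_{R(g/K(z))^{1/d}}(\mu)\,dz.$$
Since $K$ is bounded and integrates to one, this tends to $f(Q|x)\Lambda(\mu)$.

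For $d=2$, the function $\nabla^2(\chi_RU)$ is odd, so only the cosine part of $\Lambda_R$ remains. Dominated convergence, polar coordinates and
$$\int_0^\infty\{1-\cos(c/r^2)\}\,r\,dr=\pi|c|/4$$
give (2.2). □

*Proof of Corollary 3.1.* By Theorem 2.1 and Corollary 2.3, $\hat Q_n'\to Q'\ne0$ in probability and $\hat Q_n''\xrightarrow{\mathcal D}Q''+S$. Thus
$$\hat\kappa_n=\frac{\det(\hat Q_n',\hat Q_n'')}{\|\hat Q_n'\|^3}\xrightarrow{\mathcal D}\kappa+\frac{\nu^TS}{\|Q'\|^2},$$
and (2.2) identifies the limit.

For $x\ne x'$ the two windows are eventually disjoint. Fact A.1 i), applied to their union, shows that $\hat\kappa_n(x)$ and $\hat\kappa_n(x')$ are asymptotically independent. By Fubini's theorem and bounded convergence, the mean of $\int_I\mathbb I(\hat\kappa_n(x)<0)\,dx$ has the stated limit and its variance tends to zero. □

*Proof of Corollary 4.1.* Let
$$\hat{\mathcal R}(\theta)=\frac{\sum_iK(Z_i)U(\theta-Y_i)}{\sum_iK(Z_i)},\qquad u(\vartheta)=r(\cos\vartheta,\sin\vartheta)^T.$$
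Put $\hat\theta(\vartheta)=\hat Q_n(u(\vartheta)|x)$ and $\theta(\vartheta)=Q(u(\vartheta)|x)$, and fix $\vartheta$. Note that $N^{-1}\sum_iK(Z_i)\to g$ in probability. By Lemmas A.3 to A.5, $\hat{\mathcal R}$ is smooth near $\hat\theta$ with probability tending to one, and $\nabla\hat{\mathcal R}(\hat\theta)\to D_1$ in probability. Differentiating $\hat{\mathcal R}(\hat\theta(\vartheta))=u(\vartheta)$ gives
$$\hat\theta'=(\nabla\hat{\mathcal R})^{-1}u',\qquad \hat\theta''=(\nabla\hat{\mathcal R})^{-1}\{u''-\nabla^2\hat{\mathcal R}[\hat\theta',\hat\theta']\}.$$
By Lemma A.5, $\hat\theta'\to\theta'\neq0$ in probability and $\hat\theta''\xrightarrow{\mathcal D}\theta''-(gD_1)^{-1}T(\theta')$. The signed curvature of the sample contour therefore converges in distribution to $\kappa_\vartheta+c_\vartheta\mathcal C$. Here $\kappa_\vartheta$ is the curvature of the true contour, and $c_\vartheta>0$ is given by (3.1) with its tangent and normal. Both are continuous in $\vartheta$, so
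$$q_0:=\sup_\vartheta\mathbb P(\kappa_\vartheta+c_\vartheta\mathcal C\ge0)<1.$$

Now fix $j$ distinct angles. The corresponding true quantiles are distinct, so the sets $\{\|\xi_{n,i}\|\le R\}$ in the proof of Lemma A.4 eventually occupy disjoint parts of the sample space. That proof then gives $j$ mutually independent Poisson limits, jointly independent of all the Gaussian limits. By the proof of Lemma A.5, the $j$ limiting curvatures are independent.

Near each of the $j$ points, the sample region is $\{\|\hat{\mathcal R}\|\le r\}$, and $\hat{\mathcal R}$ is an orientation preserving diffeomorphism. Convexity of the region thus forces all $j$ curvatures to be nonnegative. Its probability has upper limit at most $q_0^j$, and $j$ is arbitrary. □

## References

Arcones, M.A. (1998), "The Bahadur-Kiefer representation of the two dimensional spatial medians", *Annals of the Institute of Statistical Mathematics*, 50, 71-86.

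Barbour, A.D., and Hall, P. (1984), "On the rate of Poisson convergence", *Mathematical Proceedings of the Cambridge Philosophical Society*, 95, 473-480.

Bose, A., and Chaudhuri, P. (1993), "On the dispersion of multivariate median", *Annals of the Institute of Statistical Mathematics*, 45, 541-550.

Chandrasekhar, S. (1943), "Stochastic problems in physics and astronomy", *Reviews of Modern Physics*, 15, 1-89.

Chaudhuri, P. (1996), "On a geometric notion of quantiles for multivariate data", *Journal of the American Statistical Association*, 91, 862-872.

Cheng, Y., and De Gooijer, J.G. (2004), "On the u-th geometric conditional quantile", Tinbergen Institute Discussion Paper 04-072/4.

Chowdhury, J., and Chaudhuri, P. (2019), "Nonparametric depth and quantile regression for functional data", *Bernoulli*, 25, 395-423.

Gasser, T., and Müller, H.-G. (1984), "Estimating regression functions and their derivatives by the kernel method", *Scandinavian Journal of Statistics*, 11, 171-185.

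Härdle, W., and Gasser, T. (1985), "On robust kernel estimation of derivatives of regression functions", *Scandinavian Journal of Statistics*, 12, 233-240.

Hjort, N.L., and Pollard, D. (1993), "Asymptotics for minimisers of convex processes", Statistical Research Report, University of Oslo; arXiv:1107.3806.

Konen, D. (2022), "Recovering a probability measure from its multivariate spatial rank", arXiv:2208.11551.

Welsh, A.H. (1996), "Robust estimation of smooth regression and spread functions and their derivatives", *Statistica Sinica*, 6, 347-366.
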